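\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ls}{\lambda^\star}
\newcommand{\Ls}{\Lambda^\star}
\newcommand{\Xs}{X^\star}
\newcommand{\xh}{\hat{x}}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for distributed dual decomposition\\ with coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini, in which agents on a time-varying network solve a convex program with coupling constraints by exchanging Lagrange multipliers. We give a short, self-contained proof of its two convergence theorems under the original assumptions: the local multipliers converge to a common dual solution, and the primal running averages approach the set of minimizers. The proof needs no estimate on products of the weight matrices. Expanding one square exposes a dissipation term, and the Cauchy--Schwarz inequality along a path shows that this term absorbs the error caused by disagreement. Both theorems follow from the resulting inequality. The argument also shows that the step-size need not be monotone, and that primal convergence requires neither Slater's condition nor square-summable steps.
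\end{abstract}

\section{Introduction}

This paper concerns networks of agents that have private costs and private constraints, and that draw on common resources. A natural way to coordinate them is to put a price on the resources. When there is no central unit, each agent keeps its own estimate of the price, averages it with those of its current neighbors, and corrects it according to its own consumption.

Falsone, Margellos, Garatti and Prandini \cite{FMGP} proposed a scheme of this kind for convex problems over time-varying networks. Their main result has two parts: the price estimates converge to one optimal dual vector, and weighted averages of the local decisions approach the set of primal solutions. We give a simpler proof of both parts.

The difficulty is that the agents respond to different prices. The resulting error, weighted by the step-size, must be shown to be summable. The proofs we know of proceed in the following stages.
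\begin{itemize}
\item[a.] Products of the weight matrices are shown to converge geometrically \cite{NO09}; see \cite{NOR} for a streamlined account.
\item[b.] The iteration is unrolled as a perturbed linear system, and the disagreement is bounded by a convolution of the perturbations with a geometric sequence, which is then summed \cite{NOP,MFGP}.
\item[c.] The bound is inserted in a subgradient inequality, which gives dual convergence.
\item[d.] Feasibility and optimality of the primal averages are established by two further arguments.
\end{itemize}
In \cite{FMGP}, dual convergence is imported from \cite[Proposition~4]{NOP}, and stages a and b enter a second time, through \cite[Lemma~3]{MFGP}, in the primal analysis. The tutorial \cite{NNC} refers to \cite{FMGP} for the proof over time-varying networks. The analysis of a push-sum variant in \cite{Gu} has the same stages, with a and b taken from \cite{NO15}. For gradient tracking, a recent time-varying Lyapunov norm \cite{Alg} avoids the unrolling in b, but it is built from the matrix products, whose contraction is assumed.

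Our proof omits stages a and b, and obtains c and d from one inequality; see Table~\ref{tab:comparison}. We measure the squared distances between each agent's \emph{new} estimate and its neighbors' \emph{old} ones. Their weighted sum appears with a favorable sign in the optimality condition of the dual update (Lemma~\ref{lem:step}). The pairs being compared are the edges of a graph on agents and times, and this graph is connected over each communication window. Hence the same sum controls the disagreement (Lemma~\ref{lem:path}). The only external result of substance that we use is the textbook existence of a multiplier under Slater's condition.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient, proved or cited & \cite{FMGP} & \cite{Gu} & This paper\\
\midrule
Geometric convergence of matrix products & yes & yes & no\\
Unrolling of a perturbed consensus recursion & yes & yes & no\\
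Separate estimate for primal feasibility & yes & yes & no\\
Dual convergence used in the primal proof & yes & yes & no\\
Monotone step-size assumed & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Comparison with the original analysis and with that of its push-sum variant.}
\label{tab:comparison}
\end{table}

The ingredients have precedents. Our dissipation term is the sum of two known quantities (Remark~\ref{rem:split}). One is the squared proximal displacement, which \cite{FMGP,MFGP} already use to absorb errors through Young's inequality. The other is the variance lost in averaging. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} accumulate this loss over a window, by sorting the agents' values and examining cuts, to prove stage a with sharp constants. That is the closest antecedent of Lemma~\ref{lem:path}; a related window estimate for a Fenchel dual gradient method appears in \cite{WuLu}. Lemma~\ref{lem:step} rests on the three-point inequality of proximal methods \cite{CT}, and the path estimate is the usual one for Poincar\'e inequalities on graphs \cite{DS}. The final passages to the limit are the standard quasi-Fej\'er \cite{Comb} and primal averaging \cite{LPS,NOapprox} arguments. Our contribution is the observation that keeping the two quantities together makes a separate consensus analysis unnecessary.

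Section~\ref{sec:problem} recalls the algorithm, the assumptions and the theorems. Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:example} gives two small examples, and Section~\ref{sec:conclusion} concludes.

\section{Distributed constrained optimization}\label{sec:problem}

\subsection{Problem statement and algorithm}

Agent $i\in\{1,\dots,m\}$ chooses $x_i$ in a set $X_i\subseteq\bR^{n_i}$, and has a cost $f_i:\bR^{n_i}\to\bR$ and a resource usage $g_i:\bR^{n_i}\to\bR^p$. With $X=X_1\times\dots\times X_m$, the problem is
\begin{equation}\label{eq:P}
\min_{x\in X}\ f(x):=\sum_{i=1}^m f_i(x_i)
\qquad\text{subject to}\qquad
g(x):=\sum_{i=1}^m g_i(x_i)\le0 .
\end{equation}
Vector inequalities are componentwise and norms are Euclidean. For $\lambda\ge0$ let
\[
L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i),
\qquad
\varphi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda).
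\]
The Lagrangian is $L(x,\lambda)=\sum_iL_i(x_i,\lambda)$, and the dual problem is to maximize $\varphi(\lambda)=\sum_i\varphi_i(\lambda)=\min_{x\in X}L(x,\lambda)$ over $\lambda\ge0$. We write $f^\star,\varphi^\star$ for the primal and dual optimal values, and $\Xs,\Ls$ for the corresponding solution sets.

Algorithm~\ref{alg:main} is the method of \cite{FMGP}, with the running average written in closed form. It uses step-sizes $c(k)>0$ and weights $a^i_j(k)\ge0$, the latter being zero when agent $i$ does not hear from agent $j$ at time $k$. Any minimizer may be selected in \eqref{eq:primal}.

\begin{algorithm}[ht]
\caption{Distributed dual decomposition \cite{FMGP}}\label{alg:main}
Each agent $i$ starts from an arbitrary $\lambda_i(0)\ge0$ and computes, for $k=0,1,\dots$,
\begin{align}
\ell_i(k)&=\textstyle\sum_{j=1}^m a^i_j(k)\lambda_j(k),\label{eq:mix}\\
x_i(k+1)&\in\arg\min_{x_i\in X_i}L_i(x_i,\ell_i(k)),\label{eq:primal}\\
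\lambda_i(k+1)&=\arg\max_{\lambda\ge0}\Big\{g_i(x_i(k+1))^\top\lambda-\frac{1}{2c(k)}\norm{\lambda-\ell_i(k)}^2\Big\},\label{eq:dual}\\
\xh_i(k+1)&=\frac{\sum_{r=0}^kc(r)\,x_i(r+1)}{\sum_{r=0}^kc(r)}.\label{eq:avg}
\end{align}
\end{algorithm}

\subsection{Structural and communication assumptions}

The six assumptions are those of \cite{FMGP}, in the same order.

\begin{ass}[Convexity]\label{ass:convex}
The sets $X_i$, the functions $f_i$ and the components of the functions $g_i$ are convex.
\end{ass}

\begin{ass}[Compactness]\label{ass:compact}
The sets $X_i$ are compact.
\end{ass}

Finite convex functions are continuous, so $G=\max_i\max_{x_i\in X_i}\norm{g_i(x_i)}$ is finite. The functions $L_i(x_i,\cdot)$, $x_i\in X_i$, are $G$-Lipschitz, and hence so is their minimum $\varphi_i$.

\begin{ass}[Slater's condition]\label{ass:slater}
Some $\tilde x$ in the relative interior of $X$ satisfies $g(\tilde x)\le0$, with strict inequality in every component of $g$ that is not affine.
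\end{ass}

Feasibility and compactness give $\Xs\ne\emptyset$, and $\varphi(\lambda)\le L(x^\star,\lambda)\le f^\star$ for $x^\star\in\Xs$ and $\lambda\ge0$ (weak duality). As in \cite{FMGP}, we use the classical fact that Assumptions~\ref{ass:convex}--\ref{ass:slater} imply $\Ls\neq\emptyset$ and $\varphi^\star=f^\star$ \cite[Theorem~28.2]{Rock}.

\begin{ass}[Step-size]\label{ass:step}
The sequence $c(k)$ is positive and non-increasing, with $\sum_kc(k)=\infty$ and $\sum_kc(k)^2<\infty$.
\end{ass}

\begin{ass}[Weights]\label{ass:weights}
For each $k$, all rows and columns of the matrix $[a^i_j(k)]$ sum to one. There is $\eta\in(0,1)$ such that $a^i_j(k)\in\{0\}\cup[\eta,1)$ and $a^i_i(k)\ge\eta$ for all $i,j,k$.
\end{ass}

Let $E_\infty$ be the set of pairs $(j,i)$ such that $a^i_j(k)>0$ for infinitely many $k$.

\begin{ass}[Connectivity]\label{ass:network}
The directed graph on $\{1,\dots,m\}$ with edge set $E_\infty$ is strongly connected. There is an integer $T\ge1$ such that, for each $(j,i)\in E_\infty$, any $T$ consecutive times include a time $k$ with $a^i_j(k)>0$.
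\end{ass}

\subsection{Statement of the main results}

The following are Theorems~1 and~2 of \cite{FMGP}. The vectors $x(k)$ and $\xh(k)$ collect the $x_i(k)$ and the $\xh_i(k)$, respectively.

\begin{thm}[Dual optimality]\label{thm:dual}
If Assumptions~\ref{ass:convex}--\ref{ass:network} hold, then the sequences $\lambda_1(k),\dots,\lambda_m(k)$ all converge to one and the same point of $\Ls$.
\end{thm}

\begin{thm}[Primal optimality]\label{thm:primal}
If Assumptions~\ref{ass:convex}--\ref{ass:network} hold, then $\dist(\xh(k),\Xs)\to0$ as $k\to\infty$.
\end{thm}

\section{Convergence and optimality analysis}\label{sec:analysis}

We first prove two lemmas and add them up. The two theorems are then deduced independently of each other.

\subsection{Error relations}

For $k\ge0$ and $\lambda\ge0$ define the squared distance and the gap
\[
V_k(\lambda)=\sum_{i}\norm{\lambda_i(k)-\lambda}^2,
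\qquad
\Delta_k(\lambda)=L(x(k+1),\lambda)-\varphi(\lambda_1(k+1)),
\]
where agent $1$ serves as an arbitrary reference. Define also the dissipation and the disagreement
\[
D(k)=\sum_{i,j}a^i_j(k)\norm{\lambda_i(k+1)-\lambda_j(k)}^2,
\qquad
\delta(k)=\max_{i,j}\norm{\lambda_i(k+1)-\lambda_j(k)}.
\]
Thus $D(k)$ involves the pairs that communicate at time $k$, while $\delta(k)$ involves all pairs.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:convex}, \ref{ass:compact} and \ref{ass:weights}, for all $k\ge0$ and $\lambda\ge0$,
\begin{equation}\label{eq:step}
V_{k+1}(\lambda)+D(k)+2c(k)\Delta_k(\lambda)\le V_k(\lambda)+4mG\,c(k)\delta(k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and write $u=\lambda_i(k+1)$ and $y=x_i(k+1)$. Expand the square of $\lambda_j(k)-\lambda=(\lambda_j(k)-u)+(u-\lambda)$ and average over $j$:
\begin{equation}\label{eq:square}
\sum_ja^i_j(k)\norm{\lambda_j(k)-\lambda}^2
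=\norm{u-\lambda}^2+\sum_ja^i_j(k)\norm{u-\lambda_j(k)}^2+2(\ell_i(k)-u)^\top(u-\lambda).
\end{equation}
The optimality condition for \eqref{eq:dual} is $\big(c(k)g_i(y)+\ell_i(k)-u\big)^\top(\lambda-u)\le0$, that is,
\begin{equation}\label{eq:opt}
(\ell_i(k)-u)^\top(u-\lambda)\ge c(k)\big(L_i(y,\lambda)-L_i(y,u)\big).
\end{equation}
Being a convex combination of the $\lambda_j(k)$, the point $\ell_i(k)$ is within distance $\delta(k)$ of both $u$ and $\lambda_1(k+1)$. The Lipschitz bounds and \eqref{eq:primal} therefore give
\begin{equation}\label{eq:lip}
L_i(y,u)\le L_i(y,\ell_i(k))+G\delta(k)=\varphi_i(\ell_i(k))+G\delta(k)\le\varphi_i(\lambda_1(k+1))+2G\delta(k).
\end{equation}
Insert \eqref{eq:opt} and \eqref{eq:lip} in \eqref{eq:square} and sum over $i$. Since $\sum_ia^i_j(k)=1$, the left-hand side of \eqref{eq:square} sums to $V_k(\lambda)$, and \eqref{eq:step} follows.
\end{proof}

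The error in \eqref{eq:step} is linear in $\delta(k)$. The next lemma shows that the dissipation, summed over time, is at least quadratic in it. Set
\[
\gamma=\frac{\eta}{2mT^2},
\qquad
B=\gamma\sum_{0\le k<T-1}\delta(k)^2 .
\]
The finite constant $B$ accounts for the iterations before the first complete window.

\begin{lemma}\label{lem:path}
Under Assumptions~\ref{ass:weights} and \ref{ass:network}, for all $N\ge0$,
\begin{equation}\label{eq:path}
\gamma\sum_{k=0}^N\delta(k)^2\le B+\sum_{k=0}^ND(k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge T-1$. Form an undirected graph on the nodes $(i,r)$, with $1\le i\le m$ and $k-T+1\le r\le k+1$, by joining $(j,r)$ to $(i,r+1)$ whenever $a^i_j(r)>0$. The nodes of each agent form a chain, because $a^i_i(r)>0$. By Assumption~\ref{ass:network}, an edge joins the chains of $j$ and $i$ for every $(j,i)\in E_\infty$, and so the graph is connected.

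Any two nodes $(j,k)$ and $(i,k+1)$ are thus joined by a simple path, which has fewer than $m(T+1)\le2mT$ edges. Attach the vector $\lambda_h(r)$ to each node $(h,r)$, and write $\lambda_i(k+1)-\lambda_j(k)$ as the sum of the increments along the path. The squared norms of these increments occur in distinct terms of $D(k-T+1)+\dots+D(k)$, each with weight at least $\eta$. By the Cauchy--Schwarz inequality,
\[
\delta(k)^2\le\frac{2mT}{\eta}\sum_{r=k-T+1}^kD(r).
\]
Sum over $T-1\le k\le N$. Each $D(r)$ is counted at most $T$ times, which gives \eqref{eq:path}.
\end{proof}

\begin{prop}\label{prop:main}
Let $C=8m^2G^2/\gamma$. Under Assumptions~\ref{ass:convex}, \ref{ass:compact}, \ref{ass:weights} and \ref{ass:network}, for all $N\ge0$ and $\lambda\ge0$,
\begin{equation}\label{eq:main}
\frac{\gamma}{2}\sum_{k=0}^N\delta(k)^2+2\sum_{k=0}^Nc(k)\Delta_k(\lambda)
\le V_0(\lambda)+B+C\sum_{k=0}^Nc(k)^2 .
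\end{equation}
\end{prop}

\begin{proof}
Sum \eqref{eq:step} over $0\le k\le N$, drop $V_{N+1}(\lambda)\ge0$, and add \eqref{eq:path}. Then apply Young's inequality $4mG\,c(k)\delta(k)\le\frac{\gamma}{2}\delta(k)^2+Cc(k)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

Let $\ls\in\Ls$ be arbitrary. Since $L(x(k+1),\ls)\ge\varphi(\ls)=\varphi^\star$, we have
\[
\Delta_k(\ls)\ge\varphi^\star-\varphi(\lambda_1(k+1))\ge0 .
\]
Hence \eqref{eq:main} and $\sum_kc(k)^2<\infty$ yield
\begin{equation}\label{eq:sums}
\sum_k\delta(k)^2<\infty,
\qquad
\sum_kc(k)\big(\varphi^\star-\varphi(\lambda_1(k+1))\big)<\infty .
\end{equation}
In particular $\sum_kc(k)\delta(k)<\infty$. By \eqref{eq:step}, the nonnegative sequence $V_k(\ls)+4mG\sum_{r\ge k}c(r)\delta(r)$ is non-increasing. Thus $V_k(\ls)$ converges for every $\ls\in\Ls$, and the dual iterates are bounded.

Since $\sum_kc(k)=\infty$, \eqref{eq:sums} provides a subsequence along which $\varphi(\lambda_1(k+1))\to\varphi^\star$. Refine it so that $\lambda_1(k+1)$ converges to some $\bar\lambda\ge0$. By continuity of $\varphi$, $\bar\lambda\in\Ls$. As $\norm{\lambda_j(k)-\lambda_1(k+1)}\le\delta(k)\to0$ for all $j$, we get $V_k(\bar\lambda)\to0$ along the subsequence. The whole sequence $V_k(\bar\lambda)$ converges, so its limit is zero. \qed

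\subsection{Proof of Theorem~\ref{thm:primal}}

By weak duality, $\Delta_k(\lambda)\ge L(x(k+1),\lambda)-f^\star$. For each $\lambda\ge0$, convexity of $L(\cdot,\lambda)$, \eqref{eq:avg} and \eqref{eq:main} then give
\begin{equation}\label{eq:gap}
f(\xh(N+1))+\lambda^\top g(\xh(N+1))-f^\star
\le\frac{V_0(\lambda)+B+C\sum_{k=0}^Nc(k)^2}{2\sum_{k=0}^Nc(k)} ,
\end{equation}
and the right-hand side tends to zero as $N\to\infty$. Every limit point $\bar x$ of $\xh(k)$ therefore satisfies
\[
f(\bar x)+\lambda^\top g(\bar x)\le f^\star\qquad\text{for all }\lambda\ge0 .
\]
Letting one component of $\lambda$ at a time tend to infinity shows that $g(\bar x)\le0$, and $\lambda=0$ shows that $f(\bar x)\le f^\star$. The sequence $\xh(k)$ stays in the compact convex set $X$, so all its limit points lie in $\Xs$, and $\dist(\xh(k),\Xs)\to0$. \qed

\medskip
Both theorems are now proved. The remarks below are not needed for them.

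\begin{rem}[What the original proof discards]\label{rem:split}
Expanding about $\ell_i(k)$ gives
\[
D(k)=\sum_i\norm{\lambda_i(k+1)-\ell_i(k)}^2+\sum_{i,j}a^i_j(k)\norm{\lambda_j(k)-\ell_i(k)}^2 .
\]
Lemma~2 of \cite{FMGP} keeps the first sum. The second is exactly the slack in the inequality $\sum_i\norm{\ell_i(k)-\lambda}^2\le V_k(\lambda)$ used there, and it equals the loss of variance in \cite{NOOT}. Once it is dropped, agreement has to be recovered from the matrix products. When it is kept, Lemma~\ref{lem:path} suffices, and that lemma does not use the update rule at all.
\end{rem}

\begin{rem}[Weaker assumptions]\label{rem:weak}
Monotonicity of $c(k)$ was never used. In Theorem~\ref{thm:dual}, Assumption~\ref{ass:slater} served only to ensure $\Ls\ne\emptyset$. In Theorem~\ref{thm:primal}, it served only to ensure that \eqref{eq:P} is feasible. For that theorem it is also enough that $c(k)>0$, $c(k)\to0$ and $\sum_kc(k)=\infty$, since the right-hand side of \eqref{eq:gap} then still tends to zero.
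\end{rem}

\section{Examples}\label{sec:example}

Two examples illustrate the primal argument. In both, $m=2$, $X_i=[-1,1]$, $f_i(x_i)=x_i$, and all weights equal $1/2$.

First let $g_i(x_i)=-x_i$. Then $f^\star=0$, $\ls=1$, and $L(\cdot,\ls)$ vanishes identically. The point $(1,1)$ is feasible and minimizes $L(\cdot,\ls)$, but it is not optimal. This is why we use \eqref{eq:gap} at $\lambda=0$ and not only at $\ls$. The last step of the primal proof in the arXiv version of \cite{FMGP} infers optimality from just these two properties, so it needs a small addition. Applying Lemma~2 of that paper also with $\lambda=0$, as is done for the rate estimate in \cite{Gu}, supplies it.

Next let $g_i(x_i)=x_i^2$. The origin is the only feasible point, and Slater's condition fails. The dual function is negative everywhere and equals $-1/(2\lambda)$ for $\lambda\ge1/2$, so $\Ls=\emptyset$. No argument based on convergence to a dual solution applies, yet $\xh(k)\to0$ by Remark~\ref{rem:weak}.

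\section{Concluding remarks}\label{sec:conclusion}

Dual and primal convergence of the algorithm of \cite{FMGP} follow from one expanded square and one path estimate, combined in \eqref{eq:main}. Connectivity is used only to say that a finite undirected graph is connected. Double stochasticity is used only in Lemma~\ref{lem:step}, where the row sums give \eqref{eq:square} and the column sums make the distances telescope. It would be interesting to know whether a weighted form of that lemma gives an equally short analysis of push-sum schemes such as \cite{Gu}.

\end{document}
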